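# Exact Worst-Case Error Growth of the Barometer-Aided Riccati Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barometer-aided attitude estimation relies on a Riccati observer that converges under uniform observability, a property the designer often cannot impose on the flight. This work determines how large the error can become without it. For noise-free continuous-time measurements, bounded acceleration and every constant positive definite tuning, we give a variational formula for the exact worst-case exponent $\alpha_*<1/2$ of polynomial error growth. The exponent vanishes exactly when the tilt block of the process weight is a multiple of the identity and is decoupled from the vertical states. The error is then bounded. For every other tuning, there is a smooth flight in a bounded region on which the tilt error diverges from almost every initial estimate. For a decoupled tilt block with condition number $\kappa$, the exponent is $\frac12-\frac{\sqrt\kappa}{1+\kappa}$, and it is attained. If unbounded jerk is allowed, the divergent flights can also satisfy the published persistent excitation condition, which therefore needs an additional regularity hypothesis.

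## I. INTRODUCTION

An accelerating vehicle cannot read the vertical from its accelerometer, so tilt estimation calls for an aiding sensor. Nyoba Tchonkeu, Berkane and Hamel [1] showed that a barometer can play this role. They estimate altitude, vertical velocity and tilt with a Riccati observer and pass the tilt estimate to a complementary filter on $\mathrm{SO}(3)$. Their guarantee allows any positive definite process weight $Q$ and assumes persistent excitation (PE) of the specific acceleration. Since missions include hovering and straight flight, it is natural to ask how much of the guarantee survives without this assumption.

The existing theory says little on this point. The extended study [2] keeps the same condition for the Riccati stage and adds a locally convergent design under horizontal PE. Both papers rely on uniform observability, as does the underlying framework [3]; see [4] for recent criteria. Without excitation, covariance windup is well documented for Kalman and least-squares parameter estimators [5], [6], but a growing covariance does not imply a growing noise-free error. The usual Lyapunov function only bounds the tilt error by $O(\sqrt t)$. Sharp worst-case rates are known for degenerate gradient flows [7], whose error norm cannot increase. To our knowledge, the worst-case growth of the Riccati observer error has not been determined.

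In this paper, we determine its exponent for the observer of [1], with exact measurements, bounded acceleration and any constant tuning (Theorem 1). If $Q$ has a decoupled tilt block with condition number $\kappa$, the worst-case error has exact order
$$t^{\frac12-\frac{\sqrt\kappa}{1+\kappa}}$$
(Theorem 2). For $\kappa>1$ this order is attained by a level back-and-forth flight along a slowly turning line. On that flight the angle between the estimated and true verticals tends to $90^\circ$, although every isotropic tuning converges on the same data. Isotropic tunings are also the only ones whose overshoot is uniformly bounded over uniformly observable flights with a given acceleration bound (Corollary 1). These lower bounds concern this observer, not all possible estimators.

Several ingredients are classical. We use the least-squares interpretation of the Kalman filter [8] and the numerical range of an oblique projection [9]. Worst-case rates are related to periodic extremal signals in [7]. Our weighted estimate is in the spirit of Koshelev's estimates for elliptic systems [10]. Designing a periodic perturbation of size $1/t$ from a prescribed solution goes back to von Neumann and Wigner [11].

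## II. PRELIMINARY MATERIAL

The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, the unit sphere is $\mathbb S^2$, and $u^\times v=u\times v$. A vector of $\mathbb R^5$ is written $\lambda=(\lambda_1,\lambda_2,\lambda_z)$ with $\lambda_z\in\mathbb R^3$. The upper-left $2\times2$ and lower-right $3\times3$ blocks of a $5\times5$ matrix $X$ are $X_v$ and $X_z$. The mean of a periodic function is $\langle\cdot\rangle$.

We use three standard facts.

**(F1)** If $X\succ0$ has condition number $\kappa$, then
$$\max_{|n|=1}(n^\top Xn)(n^\top X^{-1}n)=\frac{(1+\kappa)^2}{4\kappa}.$$
This is Kantorovich's inequality with its equality case.

**(F2)** In a Hilbert space, a dense affine subspace meets every closed affine subspace of finite codimension in a dense subset of the latter.

**(F3)** Let $\varphi$ be smooth and periodic with zero mean, and let $b^{(j)}(t)=O(t^{-j})$ for $0\le j\le4$. Then, on $[1,\infty)$, $\varphi b$ is the second derivative of a bounded function with bounded derivative. Indeed, if $\varphi_j$ is the $j$-th zero-mean primitive of $\varphi$, the second derivative of $\varphi_2b-2\varphi_3\dot b+3\varphi_4\ddot b$ is $\varphi b+O(t^{-3})$, and the remainder can be integrated twice from infinity.

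## III. PROBLEM DESCRIPTION

### A. Vehicle and Observer

The vehicle obeys
$$\dot p=v,\qquad \dot v=Ra+ge_3,\qquad \dot R=R\omega^\times .$$
A *flight* is a solution on $[0,\infty)$ with $a,\omega$ continuous and $a$ bounded. A *bounded flight* is a smooth flight with $p,v,a,\omega$ bounded. We set $f=Ra$ and call $\dot f$ the jerk. Flights defined below for $t\ge1$ are extended smoothly to $[0,1]$.

Let $h=e_3^\top p$, $z=R^\top e_3$ and $x=(h,\dot h,z)$. With exact measurements of $a,\omega,h$, the Riccati observer of [1] is
$$
\begin{aligned}
\dot{\hat x}&=A\hat x+Bg+PC^\top M^{-1}(h-C\hat x),\\
\dot P&=AP+PA^\top-PC^\top M^{-1}CP+Q,
\end{aligned}\tag{1}
$$
where
$$A=\begin{bmatrix}0&1&0\\0&0&a^\top\\0&0&-\omega^\times\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\end{bmatrix}.$$
The tuning consists of constants $Q\succ0$, $M>0$ and $P(0)\succ0$. We call it *isotropic* if $Q=\mathrm{diag}(Q_v,qI_3)$. The PE condition of [1], [2] is that, for some $\bar\delta,\bar\mu>0$,
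$$\frac1{\bar\delta}\int_t^{t+\bar\delta}ff^\top ds\succeq\bar\mu I_3\qquad\text{for all }t\ge0. \tag{2}$$

We seek the fastest possible growth of $\tilde x=\hat x-x$ and $\tilde z=\hat z-z$. The constant $c$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on the tuning, $\sup|a|$ and the exponent under discussion. In statements about a particular flight they may depend on that flight.

### B. Variational Form of the Error

Set $D=\mathrm{diag}(I_2,R)$, $\varepsilon=D\tilde x$, $\mathcal P=DPD^\top$ and $\mathcal Q=DQD^\top$. Then
$$\dot\varepsilon=(F-\mathcal PC^\top C/M)\varepsilon,\qquad F=\begin{bmatrix}0&1&0\\0&0&f^\top\\0&0&0\end{bmatrix}, \tag{3}$$
and $\mathcal P$ solves the Riccati equation for $(F,\mathcal Q)$.

To a path $\eta=(\eta_1,\eta_2,\xi)$ in $\mathbb R^5$ we associate
$$\nu=\dot\eta-F\eta,\qquad \lambda=\mathcal Q^{-1}\nu,\qquad L=\lambda^\top\mathcal Q\lambda+\eta_1^2/M .$$
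The Euler–Lagrange equations of $L$ are
$$\dot\eta=F\eta+\mathcal Q\lambda,\qquad \dot\lambda_1=\eta_1/M,\qquad\dot\lambda_2=-\lambda_1,\qquad\dot\lambda_z=-f\lambda_2 . \tag{4}$$
Differentiation shows that $\eta-\mathcal P\lambda$ then solves (3), and that $\frac d{dt}\lambda^\top\eta=L$. An *extremal* on $[S,T]$ is a solution of (4) with $\lambda(T)=0$. Its remaining energy is
$$E(t):=\int_t^TL=-\lambda(t)^\top\eta(t). \tag{5}$$

Let $\eta^T$ minimize the strictly convex functional
$$J_T(\eta)=(\eta(0)-\varepsilon(0))^\top\mathcal P(0)^{-1}(\eta(0)-\varepsilon(0))+\int_0^TL .$$
It is an extremal with $\eta^T(0)-\mathcal P(0)\lambda^T(0)=\varepsilon(0)$. This fact and comparison with the zero path give
$$\eta^T(T)=\varepsilon(T),\qquad |\eta^T(0)|^2+E(0)\lesssim|\tilde x(0)|^2 . \tag{6}$$

Finally, consider any path on an interval $I$ of length at least one, and put $\Lambda^2=\int_IL$. For $s\le t$ in $I$, $0<\delta\le1$ and smooth $\phi$ supported in $I$,
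$$|\xi(t)-\xi(s)|^2\lesssim(t-s)\int_s^tL, \tag{7}$$
$$|\eta_1(t)|+|\eta_2(t)|\lesssim\delta|\xi(t)|+\delta^{-3/2}\Lambda, \tag{8}$$
$$\Big|\int\phi f^\top\xi\Big|=\Big|\int(\ddot\phi\eta_1+\dot\phi\nu_1-\phi\nu_2)\Big|\lesssim\|\phi\|_{H^2}\Lambda . \tag{9}$$
Here (7) is Cauchy–Schwarz and (9) is integration by parts. For (8), take a scaled bump $\phi$ of integral one on a subinterval of length $\delta$ containing $t$. Then $\int\phi\eta_2=-\int(\dot\phi\eta_1+\phi\nu_1)=O(\delta^{-3/2}\Lambda)$, while $\eta_2$ varies by $O(\delta|\xi(t)|+\Lambda)$ on that subinterval. The bound for $\eta_1$ follows from $\dot\eta_1=\eta_2+\nu_1$ and $\int\phi\eta_1=O(\delta^{-1/2}\Lambda)$.

## IV. WORST-CASE ERROR GROWTH

This section attaches an exponent to each tuning, shows that no flight exceeds it, and constructs flights that approach it.

### A. The Exponent of a Tuning

A *cycle* is a triple of smooth functions $u(t)\in\mathbb R$, $y(t)\in\mathbb R^3$, $n(t)\in\mathbb S^2$ with a common period, which is arbitrary, and with $n^\top y=1$. Put
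$$\ell=(-\dot u,u,y),\qquad \mathcal E=\langle\ell^\top Q\ell+M\ddot u^2\rangle,\qquad N=\langle n^\top(Q\ell)_z\rangle .$$
Define
$$\gamma=\inf_{\text{cycles}}\frac{\mathcal E}{\langle n^\top Q_zn\rangle},\qquad \alpha_*=\frac{1-\sqrt\gamma}2,\qquad \sigma=\frac{\alpha_*}{1-2\alpha_*}. \tag{10}$$
Since $|y|\ge1$, we have $\gamma>0$. The choice $u=0$, $y=n$ gives $\gamma\le1$. Hence $0\le\alpha_*<1/2$.

**Lemma 1.**

1. *Every cycle satisfies $N\ge-\sigma\mathcal E$, and $\sup N/\mathcal E=(1-\alpha_*)/(1-2\alpha_*)$.*
2. *If the last three entries of the first row of $Q^{-1}$ vanish, then $1/\gamma=\max_{|n|=1}(n^\top Q_zn)(n^\top(Q^{-1})_zn)$. In particular, if $Q=\mathrm{diag}(Q_v,Q_z)$ and $Q_z$ has condition number $\kappa$, then*
$$\alpha_*=\frac12-\frac{\sqrt\kappa}{1+\kappa}. \tag{11}$$
3. *$\alpha_*=0$ if and only if the tuning is isotropic.*

*Proof.* 1) Fix $n$ and regard $\mathcal E$ as a squared Hilbert norm on pairs $\mathbf c=(u,y)$. With $\mathbf n=(0,n)$, we have $\|\mathbf n\|^2=\langle n^\top Q_zn\rangle$, and $N$ is the inner product of $\mathbf n$ and $\mathbf c$. If $\mathbf c=\mathbf n$, then $N/\mathcal E=1$.

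Otherwise, every point of the line through $\mathbf n$ and $\mathbf c$ defines a cycle. Let $\mathbf m$ be its point of least norm. Write $\mathbf n=\mathbf m+\tan\theta\,\mathbf t$ and $\mathbf c=\mathbf m+\tan\psi\,\mathbf t$, with $\mathbf t\perp\mathbf m$ and $\|\mathbf t\|=\|\mathbf m\|$. Then $\cos\theta=\|\mathbf m\|/\|\mathbf n\|\ge\sqrt\gamma$, and
$$\frac N{\mathcal E}=\frac12+\frac{\cos(\theta-2\psi)}{2\cos\theta}.$$
Thus $|2N/\mathcal E-1|\le\gamma^{-1/2}$, which gives both inequalities. To approach the upper one, start from a nearly optimal cycle in (10) and move along its line to $\psi=\theta/2$.

2) Let $\bar n=(0,0,n)$. Cauchy–Schwarz gives $1=(\bar n^\top\ell)^2\le(\ell^\top Q\ell)(\bar n^\top Q^{-1}\bar n)$, which bounds $\gamma$ from below. For a maximizing $n$, equality holds at the constant vector $\ell=Q^{-1}\bar n/(\bar n^\top Q^{-1}\bar n)$. Its first entry is zero, so it defines a cycle. Formula (11) follows from (F1).

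3) Sufficiency follows from (11). Conversely, let $\gamma=1$. Then $\mathbf n$ has least norm among the cycles with the same $n$. Hence, for all periodic $n,u,y$ with $n^\top y=0$,
$$\langle-\dot u\,b_1^\top n+u\,b_2^\top n+y^\top Q_zn\rangle=0,$$
where $b_1,b_2$ are the columns of the lower-left block of $Q$. Constant functions give $b_2=0$ and $Q_zn\parallel n$ for all $n$, so $Q_z=qI_3$. Varying $u$ then shows that $b_1^\top n(t)$ is constant for every periodic $n$, so $b_1=0$. ∎

### B. Upper Bound on Every Flight

**Lemma 2.** *For every $\alpha>\alpha_*$ and every flight, $|\tilde x(T)|\lesssim(1+T)^\alpha|\tilde x(0)|$.*

*Proof.* We may assume $\alpha<1/2$ and $|\tilde x(0)|=1$. For $T\le1$ the claim follows from (6) and Gronwall's inequality, so let $T\ge1$. We work with the extremal $\eta^T$ and set $r=|\xi|$ and $m=(1-2\alpha)/\alpha$. Then $m\sigma<1$, and $E$ and $r(0)$ are bounded by (6). The aim is to bound $r^mE$, which says that the extremal can grow only by spending its energy.

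*Step 1: closing a segment into a cycle.* On a compact interval $I$, let $u$ be $C^2$, and let $y$ and $n\in\mathbb S^2$ be continuous with $n^\top y$ equal to a constant $\zeta$. We claim that
$$-\zeta\int_In^\top(Q\ell)_z\le\sigma\int_I(\ell^\top Q\ell+M\ddot u^2)+c\Big(\zeta^2+\sum_{\partial I}(u^2+\dot u^2)\Big). \tag{12}$$
This is trivial for $\zeta=0$. Otherwise, homogeneity reduces it to $\zeta=1$. Append a unit interval on which $n$ is constant, $y=n$, and $u$ is the cubic that makes the periodic extension $C^1$. Its contribution to either integral is bounded by the last term of (12).

The resulting triple is a limit of smooth cycles, with $u$ converging in $H^2$ and $n,y$ in $L^2$. To see this, approximate $n$ and $y$ boundedly almost everywhere by smooth $n_j\in\mathbb S^2$ and $y_j$, and replace $y_j$ by $y_j+(1-n_j^\top y_j)n_j$. Now Lemma 1.1 gives (12).

*Step 2: windows on which $r$ is large.* Let $I=[s,s+\Delta]$ with $\Delta\ge1$, and suppose $r\ge r_0\ge1$ on $I$. In Steps 2 and 3, $c$ is independent of $\Delta$ and $r_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $r_0\to\infty$ for fixed $\Delta$, uniformly in $s$, $T$ and the flight.

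By (7), the ratio of any two values of $r$ on $I$ is $1+o(1)$. By (8) with $\delta=r_0^{-2/5}$, we have $|\eta_1|+|\eta_2|=o(1)r$. Set
$$u=\lambda_2,\qquad y_0=R^\top\lambda_z,\qquad n=R^\top\xi/r,\qquad \ell_0=(-\dot u,u,y_0).$$
Equations (4) and (5) give
$$L=\ell_0^\top Q\ell_0+M\ddot u^2,\qquad \dot r=n^\top(Q\ell_0)_z,\qquad n^\top y_0=-E/r+o(1)\sqrt L .$$
Moreover $|\dot r|+E/r\le c\sqrt L$, and therefore $|\frac d{dt}(E/r)|\le cL/r_0$.

Put $\zeta=-E(s)/r(s)$ and $\Lambda^2=\int_IL\le c$. The preceding estimates imply
$$\sup_I|E/r+\zeta|+\|n^\top y_0-\zeta\|_{L^2(I)}=o(1)\Lambda,\qquad \zeta^2\le(c/\Delta+o(1))\Lambda^2 .$$
Apply (12) to $y=y_0+(\zeta-n^\top y_0)n$. For $G=E\dot r/r$ we obtain
$$\int_IG\le\Big(\sigma+\frac c\Delta+o(1)\Big)\int_IL+c\big(L(s)+L(s+\Delta)\big). \tag{13}$$
Since $|G|\le cL$ and $r$ is nearly constant on $I$, (13) remains true with $G,L$ replaced by $r^mG,r^mL$.

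*Step 3: summing the windows.* Take $r_0$ larger than the bound on $r(0)$, and suppose $r(T)>2r_0$. Let $t_0$ be the last time at which $r=r_0$. Set $H=r^mE$ and $\bar H=\max_{[t_0,T]}H$, and fix $t_1\in[t_0,T]$.

Integrate the weighted form of (13) over $s\in[t_0,t_1-\Delta]$ and divide by $\Delta$. The endpoint terms are absorbed into $c/\Delta$, giving
$$\int_{t_0}^{t_1}\chi r^mG\le\Big(\sigma+\frac c\Delta+o(1)\Big)\int_{t_0}^{t_1}r^mL .$$
Here $0\le\chi\le1$, and $\chi=1$ outside a set of measure at most $2\Delta$. If $t_1-t_0<\Delta$, take $\chi=0$. On the exceptional set,
$$\int r^m|G|=\int H|\dot r|/r\le c\bar H\sqrt\Delta/r_0 .$$
Now $\dot H=mr^mG-r^mL$ and $m\sigma<1$. Choosing first $\Delta$ and then $r_0$ large yields $H(t_1)\le H(t_0)+\bar H/2$. Hence $\bar H\le2r_0^mE(0)$.

With $\Delta$ and $r_0$ now fixed, choose $t_1$ such that $r(t_1)=r(T)/2$. By (7),
$$r(T)^2\lesssim TE(t_1)\lesssim Tr(T)^{-m}.$$
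As $m+2=1/\alpha$, this gives $r(T)\lesssim T^\alpha$, which also holds when $r(T)\le2r_0$. Equations (6) and (8) finish the proof. ∎

### C. Flights on Which the Error Grows

The lower bounds come from approximate solutions of (4). For $0\le\alpha<1/2$, an *$\alpha$-certificate* of a flight is a $C^1$ pair $(\eta^*,\lambda^*)$ on $[1,\infty)$ such that
$$\eta^*=O(t^{1-\alpha}),\qquad\lambda^*=O(t^{-\alpha}),\qquad\liminf_{t\to\infty}t^{2\alpha-1}\lambda^{*\top}\eta^*>0,$$
and whose residuals satisfy
$$
\begin{aligned}
\rho&:=\dot\eta^*-F\eta^*-\mathcal Q\lambda^*=O(t^{-1-\alpha}),\\
\rho'&:=\dot\lambda^*+F^\top\lambda^*-C^\top C\eta^*/M=O(t^{-2-\alpha}).
\end{aligned}
$$

**Lemma 3.** *If a bounded flight has an $\alpha$-certificate, then $\liminf t^{-\alpha}|\tilde x(t)|>0$ for all $\tilde x(0)$ outside a hyperplane. If $\alpha>0$, then for these initial errors*
$$\liminf_{t\to\infty}t^{-\alpha}|\tilde z(t)|>0,\qquad\angle(\hat z(t),z(t))\to90^\circ. \tag{14}$$

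*Proof.* For an extremal on $[S,T]$, with $1\le S\le T-1$, let $W=\lambda^{*\top}\eta-\lambda^\top\eta^*$. Then $\dot W=\rho'^\top\eta-\lambda^\top\rho$. By (7) and (8), $|\eta(t)|\lesssim|\eta(S)|+\sqrt{tE(S)}$. Integration gives
$$|\lambda^*(T)^\top\eta(T)-W(S)|\lesssim S^{-1-\alpha}|\eta(S)|+S^{-1/2-\alpha}\sqrt{E(S)} . \tag{15}$$

We first show that $\lambda^*(T)^\top\varepsilon(T)$ has a limit. The minima of $J_T$ are nondecreasing and bounded. For $T'>T$, expanding $J_T$ at its minimizer gives
$$|\eta^{T'}(0)-\eta^T(0)|^2\lesssim\min J_{T'}-\min J_T .$$
Thus $\eta^T(0)$ converges, and so does $\lambda^T(0)=\mathcal P(0)^{-1}(\eta^T(0)-\varepsilon(0))$. By (4), the corresponding $W(S)$ converges for each fixed $S$. For these extremals, the right side of (15) is $O(S^{-1/2})|\tilde x(0)|$, uniformly in $T$. The limit therefore exists, and it is a linear function of $\tilde x(0)$.

To see that this function is nonzero, minimize $\int_S^TL$ subject to $\eta(S)=\eta^*(S)$. The minimizer is an extremal, and (5) gives
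$$W(S)=\lambda^*(S)^\top\eta^*(S)+E(S).$$
The first term tends to infinity with $S$, while the right side of (15) is $O(1+\sqrt{E(S)})$. So we can fix $S$ such that $\lambda^*(T)^\top\eta(T)\ge1$ for all $T\ge S+1$.

Comparison with a path that reaches zero at time $S+1$ bounds $E(S)$ independently of $T$. Since $|\lambda|^2+|\dot\lambda|^2\lesssim L$, it also bounds $\lambda(S)$. The solutions $\eta-\mathcal P\lambda$ of (3), continued back to time zero, thus have bounded initial values and satisfy $\lambda^*(T)^\top\varepsilon(T)\ge1$. Hence the limit function is nonzero. Outside its kernel, $|\varepsilon(T)|\gtrsim1/|\lambda^*(T)|\gtrsim T^\alpha$ for large $T$, with a constant depending on $\tilde x(0)$.

Now let $\alpha>0$ and normalize $|\tilde x(0)|=1$. By (6) and (8), $|\tilde x|\lesssim1+|\tilde z|$, which gives the first part of (14). Apply (9) to $\eta^T$ with a scaled bump of integral one on $[T-\Delta,T]$, where $\Delta\ge1$. Since $f=\dot v-ge_3$,
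$$g\int\phi\,e_3^\top\xi=-\int v^\top(\dot\phi\xi+\phi\dot\xi)+O(1).$$
Because $v$ is bounded, (7) yields $|e_3^\top\xi(T)|\lesssim|\xi(T)|/\Delta+\sqrt\Delta$. Letting $T\to\infty$ and then $\Delta\to\infty$ shows that $e_3^\top\xi(T)/|\xi(T)|\to0$. As $R\hat z=e_3+\xi(T)$ at time $T$, the angle tends to $90^\circ$. ∎

The next lemma turns a cycle into a flight. The vehicle moves periodically in a vertical plane, with an added sideways acceleration of size $1/t$.

**Lemma 4.** *If $0\le\alpha_0<\alpha_*$, some bounded flight with bounded jerk has an $\alpha$-certificate with $\alpha>\alpha_0$.*

*Proof.* By Lemma 1, there is a cycle with
$$N/\mathcal E>(1-\alpha_0)/(1-2\alpha_0). \tag{16}$$
We modify it while preserving this strict inequality.

*Step 1: preparing $u$.* Pass to a large multiple of the period. Multiply $u$ by a smooth periodic cutoff that vanishes at $0$ and equals one outside $[-1,1]$, modulo the new period. The means change arbitrarily little. By approximation in $C^2$, we may then assume that $u$ is a nonzero trigonometric polynomial with $u(0)=0$. Let $\Theta$ be the period.

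*Step 2: the attitude.* Solve $\dot R=-R(n\times\dot n)^\times$ with $R(0)n(0)=e_1$. Then $Rn=e_1$, and $R(t+\Theta)R(t)^\top$ is a constant rotation about $e_1$. After multiplying $R$ on the left by a suitable uniform rotation about $e_1$, we have
$$R(t+\Theta)=\exp(\pi e_1^\times)R(t).$$
We use the period $2\Theta$ from now on. Write $Ry=e_1+Y$ with $Y\perp e_1$, and set
$$\bar\lambda=(-\dot u,u,e_1+Y),\qquad\bar\nu=\mathcal Q\bar\lambda .$$
Components orthogonal to $e_1$ change sign after time $\Theta$, so
$$\langle Y\rangle=0,\qquad\langle\bar\nu_z\rangle\in\mathbb Re_1 . \tag{17}$$

*Step 3: the planar acceleration.* We perturb $Y$ slightly in $L^2$, keeping (17), so that
$$\dot Y=-uf_0,\qquad f_0\perp e_1,\qquad\langle f_0\rangle=-ge_3 \tag{18}$$
for some smooth periodic $f_0$. Conditions (17) are four continuous affine constraints on $Y$. By (F2), it suffices to show that the periodic solutions of (18) form a dense affine space. We argue for each of the two components.

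The space is nonempty because $1$ and $u$ are linearly independent. Let $\psi\in L^2$ be orthogonal to its direction space. That space contains the constants, so $\psi=\dot\Psi$ with $\Psi$ continuous and periodic. Integration by parts gives $\langle\Psi u\phi\rangle=0$ for every smooth periodic $\phi$ orthogonal to $1$ and $u$. Hence $\Psi u=c_1+c_2u$. Evaluating at $0$ gives $c_1=0$. Since the zeros of $u$ are isolated, $\Psi$ is constant and $\psi=0$. This proves density.

The new $y=R^\top(e_1+Y)$ defines a cycle satisfying (16), with
$$\langle\bar\nu_z\rangle=Ne_1,\qquad\mathcal E=\langle\bar\lambda^\top\bar\nu+M\ddot u^2\rangle .$$
Define $\alpha\in(\alpha_0,1/2)$ and $K>0$ by $N=(1-\alpha)K$ and $\mathcal E=(1-2\alpha)K$.

*Step 4: the sideways acceleration.* Define smooth periodic functions by
$$\bar\eta_1=-M\ddot u,\qquad\bar\eta_2=\dot{\bar\eta}_1-\bar\nu_1,\qquad\dot{\bar\xi}=\bar\nu_z-Ne_1,\qquad K\varphi=\dot{\bar\eta}_2-\bar\nu_2-f_0^\top\bar\xi .$$
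Because $\langle f_0\rangle=-ge_3$, the integration constant of $\bar\xi$ can be chosen so that $\langle\varphi\rangle=0$. Integration by parts and (18) give
$$K\langle u\varphi\rangle=\langle-M\ddot u^2+\dot u\bar\nu_1-u\bar\nu_2-Y^\top\bar\nu_z\rangle=N-\mathcal E=\alpha K . \tag{19}$$
Take the attitude $R$ and
$$f(t)=f_0(t)+\frac{\varphi(t)}t\,e_1 .$$
By (F3), suitable initial conditions make this a bounded flight. Its jerk is bounded.

*Step 5: the certificate.* Start from
$$\eta^*=t^{-\alpha}(\bar\eta_1,\bar\eta_2,\bar\xi)+Kt^{1-\alpha}(0,0,e_1),\qquad\lambda^*=t^{-\alpha}\bar\lambda .$$
The definitions in Step 4 cancel all terms of order $t^{-\alpha}$ in $\rho$, so $\rho=O(t^{-1-\alpha})$. Also $\lambda^{*\top}\eta^*\sim Kt^{1-2\alpha}$. By (18),
$$\rho'_z=t^{-1-\alpha}\big[u\varphi e_1-\alpha(e_1+Y)\big].$$
The bracket has zero mean by (17) and (19). Subtract from $\lambda_z^*$ its periodic primitive multiplied by $t^{-1-\alpha}$. Then $\rho'_z=O(t^{-2-\alpha})$.

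Finally, redefine $\lambda_1^*=-\dot\lambda_2^*$ and $\eta_1^*=M\dot\lambda_1^*$, so that $\rho'_1=\rho'_2=0$. All these corrections and their derivatives are $O(t^{-1-\alpha})$, so the other requirements are preserved. ∎

It is well known that low-pass filtering need not preserve PE without a bound on the derivative. Here this allows us to add excitation without removing the growth.

**Lemma 5.** *If a bounded flight with bounded jerk has an $\alpha$-certificate, then so does some bounded flight satisfying (2).*

*Proof.* Keep $R$ and add $(9t^4)^{-1}(\cos t^3,\sin t^3,0)$ to $p$. The added velocity $w$ satisfies
$$w=O(t^{-2}),\qquad\dot w=-(\cos t^3,\sin t^3,0)+O(t^{-3}).$$
Add $w^\top\xi^*$ to $\eta_2^*$ and subtract $w\lambda_2^*$ from $\lambda_z^*$. The terms containing $\dot w$ cancel in both residuals, and $\lambda^{*\top}\eta^*$ is unchanged. Since $\dot\xi^*$ and $\dot\lambda_2^*$ are $O(t^{-\alpha})$, the residuals change by $O(t^{-1-\alpha})$ and $O(t^{-2-\alpha})$, respectively.

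Let $f$ and $v$ refer to the original flight. Since $\dot f$ is bounded, integration by parts gives, as $t\to\infty$ and uniformly over $d\in\mathbb S^2$,
$$\frac1\delta\int_t^{t+\delta}(d^\top(f+\dot w))^2=\frac1\delta\int_t^{t+\delta}(d^\top f)^2+\frac{d_1^2+d_2^2}2+o(1).$$
By Jensen's inequality, the first term on the right is at least $(g|d_3|-2\sup|v|/\delta)_+^2$. For large $\delta$, this proves (2) at all large times. Enlarging the window proves it for all $t\ge0$. ∎

### D. The Exact Exponent

**Theorem 1.** *Consider the observer (1), with exact measurements and any constant $Q\succ0$, $M>0$, $P(0)\succ0$. Let $\alpha_*$ be given by (10), so that $\alpha_*>0$ unless the tuning is isotropic.*

1. *For every $\alpha>\alpha_*$ and every flight, $|\tilde x(t)|\le c(1+t)^\alpha|\tilde x(0)|$, where $c$ depends only on $\alpha$, the tuning and $\sup|a|$.*
2. *For every $0<\alpha<\alpha_*$, there is a bounded flight on which (14) holds for all initial errors outside a hyperplane. The flight can be chosen to have bounded jerk or, alternatively, to satisfy the PE condition (2).*

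*Proof.* The statement about $\alpha_*$ is Lemma 1.3, and part 1 is Lemma 2. For part 2, apply Lemma 4 with $\alpha_0=\alpha$, then Lemma 5 if (2) is required, and then Lemma 3. ∎

**Remark 1.** Lemma 1 of [1], repeated in [2], asserts exponential convergence under (2) for continuous bounded $a,\omega$. As stated, it fails for every tuning. Theorem 1 covers the nonisotropic ones. For an isotropic tuning, hovering has the $0$-certificate $\eta^*=(0,0,qte_1)$, $\lambda^*=(0,0,e_1)$, so Lemmas 5 and 3 give a PE flight on which the error does not tend to zero.

The lemma is correct if $f$ is also uniformly continuous. Indeed, if uniform observability failed, the Arzelà–Ascoli theorem would give a uniform limit $f_\infty$ of translates of $f$ on $[0,\bar\delta]$ and a nonzero state $d$ with zero output. Differentiating twice gives $f_\infty^\top d_z=0$, so $d_z=0$ by (2), and then $d=0$. In particular, the two alternatives in Theorem 1.2 cannot be combined.

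## V. BLOCK-DIAGONAL TUNINGS

For block-diagonal weights, which include all diagonal ones, the exponent itself is attained by an explicit flight.

Let $q_-\le q_+$ be the extreme eigenvalues of $Q_z$, with orthonormal eigenvectors $n_\pm$. Put
$$\kappa=\frac{q_+}{q_-},\qquad q=\frac{q_++q_-}2,\qquad\beta=1-2\alpha_*=\frac{\sqrt{q_+q_-}}q,\qquad k=\frac{\kappa-1}{2(\kappa+1)} .$$
Then $k^2=\alpha_*(1-\alpha_*)$. With $d(t)=(\cos(k\log t),\sin(k\log t),0)$ and $b=e_3\times d$, define
$$f(t)=\cos t\;b(t)-ge_3,\qquad R\,\frac{n_++n_-}{\sqrt2}=d,\qquad R\,\frac{n_+-n_-}{\sqrt2}=b . \tag{20}$$
By (F3), this is a level bounded flight with bounded jerk. The vehicle oscillates along a line and yaws with that line at the rate $k/t$.

**Theorem 2.** *Let $Q=\mathrm{diag}(Q_v,Q_z)$, so that $\alpha_*$ is given by (11).*

1. *Theorem 1.1 holds with $\alpha=\alpha_*$.*
2. *If $\kappa>1$, Theorem 1.2 holds with $\alpha=\alpha_*$, and the flight with bounded jerk can be taken to be (20).*
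3. *On the flight (20) with $k>0$, every isotropically tuned observer satisfies $\tilde x(t)\to0$ from every initial estimate.*

*Proof.* 1) Consider an extremal on $[S,T]$. Write $L=L_v+\lambda_z^\top\mathcal Q_z\lambda_z$, where $L_v$ is a positive definite quadratic form in $(\lambda_1,\lambda_2,\eta_1)$. From (4) and (5),
$$E+\frac d{dt}(\lambda_2\eta_1)=-\lambda_z^\top\xi+O(L_v).$$
Let $\tau=t-S+\tau_0$ with $\tau_0\ge1$, and set
$$U=\tau^\beta E+\tau^{\beta-1}\Big(\frac{|\xi|^2}{2q}+\beta\lambda_2\eta_1\Big).$$
Then
$$\tau^{-\beta}\dot U=-(1+O(\tau^{-1}))L_v-\lambda_z^\top\mathcal Q_z\lambda_z+\frac1\tau\xi^\top\Big(\frac{\mathcal Q_z}q-\beta I_3\Big)\lambda_z-\frac{1-\beta}{2q\tau^2}|\xi|^2 .$$
The maximum of the two middle terms over $\lambda_z$ is
$$\frac1{4\tau^2}\xi^\top\Big(\frac{\mathcal Q_z}{q^2}-\frac{2\beta}qI_3+\beta^2\mathcal Q_z^{-1}\Big)\xi\le\frac{1-\beta}{2q\tau^2}|\xi|^2,$$
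because $\mathcal Q_z+q_+q_-\mathcal Q_z^{-1}\preceq2qI_3$. Thus $\dot U\le0$ when $\tau_0$ is large enough, depending only on the tuning.

Since $\lambda_2(S)^2=2\int_S^T\lambda_1\lambda_2\lesssim E(S)$, we have $U(S)\lesssim|\eta(S)|^2+E(S)$. At the other end, $U(T)=\tau^{\beta-1}|\xi(T)|^2/(2q)$. Taking $S=0$ and using (6) and (8) proves part 1.

For an isotropic tuning, the same calculation gives $\dot U\le-\tau L/2$, and hence
$$|\xi(T)|^2+\int_S^T(t-S)L\,dt\lesssim|\eta(S)|^2+E(S). \tag{21}$$

2) Write $\alpha=\alpha_*$. We have
$$\dot d=kb/t,\qquad\dot b=-kd/t,\qquad\mathcal Q_zd=q(d+2kb),\qquad\mathcal Q_zb=q(2kd+b).$$
Set $\xi^*=q\beta t^{1-\alpha}d$ and $y^*=t^{-\alpha}((1-\alpha)d-kb)$. Using $k^2=\alpha(1-\alpha)$, we find
$$\dot\xi^*=\mathcal Q_zy^*,\qquad f^\top\xi^*=0,\qquad\dot y^*=kt^{-1-\alpha}b .$$
Complete the pair by
$$\lambda_2^*=-2kt^{-1-\alpha}\cos t,\qquad\lambda_z^*=y^*+kt^{-1-\alpha}\big(\tfrac12\sin2t\;b-2g\sin t\;e_3\big),$$
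$$\lambda_1^*=-\dot\lambda_2^*,\qquad\eta_1^*=M\dot\lambda_1^*,\qquad\eta_2^*=0 .$$
Then $\rho'_1=\rho'_2=0$, $\rho'_z=\dot\lambda_z^*+f\lambda_2^*=O(t^{-2-\alpha})$ and $\rho=O(t^{-1-\alpha})$. Also $\lambda^{*\top}\eta^*\sim q\beta(1-\alpha)t^{1-2\alpha}$. This is an $\alpha_*$-certificate, so Lemmas 3 and 5 apply.

3) Normalize $|\tilde x(0)|=1$ and consider $\eta^T$ for an isotropic tuning. By (21), $\int_0^TtL\lesssim1$, so $E(t)\lesssim1/t$. By (7), $|\xi(t)|\lesssim\sqrt t$ for $t\ge1$.

Choose two test functions supported in $[0,2\pi]$ for which $(\int\phi,\int\phi\cos)$ equals $(1,0)$ and $(0,1)$. Apply (9) to their translates by a multiple of $2\pi$ that lie in $[t,t+4\pi]$. On this window $\xi$ varies by $O(t^{-1/2})$ and $b$ by $O(1/t)$. Therefore
$$|e_3^\top\xi(t)|+|b(t)^\top\xi(t)|\lesssim t^{-1/2},\qquad1\le t\le T-4\pi .$$
Let $\Gamma=e^{\pi/(2k)}$, so that $b(\Gamma S)=-d(S)$. Using the last estimate at $S$ and $\Gamma S$, together with (7), gives
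$$|\xi(S)|^2\lesssim\frac1S+\int_S^{\Gamma S}tL\,dt .$$
If $T\ge\Gamma^{2j}+4\pi$, the integral is $O(1/j)$ for at least one $S\in\{\Gamma^j,\dots,\Gamma^{2j-1}\}$. For that $S$, (8) gives $|\eta(S)|^2+E(S)\lesssim1/j$. Then (21) and (8) give $|\tilde x(T)|^2\lesssim1/j$. Let $j\to\infty$. ∎

For example, $\kappa=4$ gives growth of order $t^{1/10}$, and $\kappa=9$ gives $t^{1/5}$. The choice $Q=10I_5$ used in the simulations of [1] is isotropic. The last result shows that this matters even on uniformly observable flights, where every tuning eventually converges.

**Corollary 1.** *For any constant positive definite tuning of (1), the following are equivalent.*

1. *The tuning is isotropic.*
2. *The error is bounded on every flight, from every initial estimate.*
3. *For every $\bar a$ there is a constant $c$ such that $\sup_t|\tilde x(t)|\le c|\tilde x(0)|$ on all flights with $|a|\le\bar a$ for which $(A,C)$ is uniformly observable.*

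*Proof.* Theorem 2.1 with $\kappa=1$ shows that the first statement implies the other two.

For a nonisotropic tuning, Theorem 1 gives a bounded flight with bounded jerk and unbounded error, so the second statement fails. Follow that flight until time $T$. During $[T,T+1]$, use a fixed smooth cutoff to blend its position into $(\cos t,\sin t,0)$. The accelerations of the resulting flights are bounded independently of $T$. Each flight satisfies (2) and has bounded jerk, so it is uniformly observable by Remark 1. By causality the error at time $T$ is unchanged, and it is unbounded in $T$. Thus the third statement fails. ∎

## VI. CONCLUSION

We determined the worst-case growth exponent of the noise-free barometer-aided Riccati observer under bounded acceleration, for every constant positive definite tuning (Theorem 1). For block-diagonal weights, the exponent depends only on the condition number of the tilt block and is attained (Theorem 2). Boundedness of the error extends to flights without excitation exactly when the tilt block is a decoupled multiple of the identity (Corollary 1).

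For general cross weights, the exponent is given by the variational formula (10), and the behavior at $\alpha=\alpha_*$ itself remains open. Sampled measurements, sensor noise and the response of the downstream filter on $\mathrm{SO}(3)$ are left for future work.
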